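\documentclass[reqno]{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bt}{\boldsymbol{\theta}}

\begin{document}
\title[Cosets, Mixtures and $p$-Adic DBNs]{Cosets, Mixtures and the Universality of $p$-Adic Deep Belief Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this work we give a short proof of Z\'{u}\~{n}iga-Galindo's theorems on $p$-adic discrete deep belief networks (DBNs). The theorems say that one extra layer strictly improves any imperfect approximation of a probability distribution, and that $k$ extra layers give arbitrary accuracy when the distribution is supported on $k$ points. We place the given network on a subgroup, and store the weights of each new hidden unit on a coset of that subgroup. A single limit then shows that the enlarged network can mix the old distribution with any distribution supported on $k$ points. Mixing with a point mass gives the strict improvement, and mixing with the target gives the universal approximation. The proof keeps the parameters of the given network fixed, and it shows that $\lceil\log_{p}(k+1)\rceil$ extra layers are already enough.
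\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

In \cite{Zuniga}, Z\'{u}\~{n}iga-Galindo attached neural networks to certain statistical field theories on the ring of $p$-adic integers $\mathbb{Z}_{p}$, see also \cite{Zuniga-et-al}. These networks, the $p$-adic discrete deep belief networks (DBNs), are restricted Boltzmann machines (RBMs) whose units sit at the leaves of the finite tree $G_{l}=\mathbb{Z}_{p}/p^{l}\mathbb{Z}_{p}$. They are convolutional: the weight joining the visible site $i$ to the hidden site $j$ depends only on $i-j$. To add a layer means to pass from $G_{l}$ to $G_{l+1}$.

Let $\bQ$ be a probability distribution on the visible states, supported on $k$ points. The main results of \cite{Zuniga}, Theorems 1 and 2 there, consist of three assertions. First, if the Kullback--Leibler (KL) divergence between $\bQ$ and a given DBN is positive, then one extra layer, carrying one extra hidden unit, makes it smaller. Second, finitely many such layers make it as small as we please. Third, for a suitable initial network, $k$ layers suffice. The argument in \cite{Zuniga} starts with a case analysis of the convolution on $G_{l+1}$. It then follows Le Roux and Bengio \cite{LeRoux-Bengio}, using an asymptotic expansion of the divergence for the first assertion, and a separate recursion over the states, sorted by probability, for the third one.

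Here we obtain the three assertions from two short lemmas, see Theorems \ref{Theorem_1}, \ref{Theorem_2}. Lemma \ref{Lemma_1} takes care of the convolution. Multiplication by $p^{n}$ embeds $G_{l}$ in $G_{l+n}$ as a subgroup, so the old network uses only the weights on that subgroup, and each of the other cosets is free to serve a new hidden unit. Lemma \ref{Lemma_2} says that $k$ new units can move the marginal distribution $\bP$ of the network arbitrarily close to any mixture $(1-s)\bP+s\bR$, with $\bR$ supported on $k$ points. The first assertion is the case in which $\bR$ is a point mass and $s$ is small. The other two are the case $\bR=\bQ$, $s=1$.

The universality of the standard RBMs goes back to Freund and Haussler \cite{Freund-Haussler}. The use of a hidden unit that responds to a single visible state is classical, see, e.g., \cite{LeRoux-Bengio}, \cite{Montufar-Ay}, and we rely on it too. The closest antecedents of Lemma \ref{Lemma_2} are the work of Mont\'{u}far, Rauh and Ay \cite{Montufar-Rauh-Ay}, who interpret the addition of one such unit as a mixture, and the work of Reinhart and De les Coves \cite{Reinhart}, who use all these units simultaneously. Our contribution is the subgroup construction of the enlarged DBN, and the reduction of all three assertions to one limit.

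We proceed in the following order. Sections \ref{Section_2} and \ref{Section_3} contain the definitions. Section \ref{Section_4} contains the whole proof, which uses no result from the works just cited. In Section \ref{Section_5}, we compare it with the earlier arguments and state an open problem.

\section{\label{Section_2}Basic facts on the groups $G_{l}$}

We fix a prime number $p$. For $l\geq1$, the additive group $G_{l}=\mathbb{Z}_{p}/p^{l}\mathbb{Z}_{p}$ is the group of integers modulo $p^{l}$. The base $p$ digits of an element describe a path from the root to a leaf in a tree of depth $l$.

For $n\geq1$, the map $i\mapsto p^{n}i$ is an injective homomorphism from $G_{l}$ into $G_{l+n}$. By division with remainder, each element of $G_{l+n}$ has a unique expression
\begin{equation}
p^{n}i+r,\qquad i\in G_{l},\quad0\leq r<p^{n}. \label{Cosets}
\end{equation}
Geometrically, the cosets of the image of $G_{l}$ are the $p^{n}$ subtrees hanging from the vertices at level $n$.

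\section{\label{Section_3}$p$-Adic discrete DBNs and their distributions}

\subsection{The energy functional}

Let $\bt=(w_{i},a_{i},b_{i})_{i\in G_{l}}$ be real parameters. The network $DBN(p,l,\bt)$ has a binary visible field $\bv=[v_{i}]_{i\in G_{l}}$, a binary hidden field $\bh=[h_{j}]_{j\in G_{l}}$, and the energy functional
\begin{equation}
E(\bv,\bh)=-\sum_{i,j\in G_{l}}w_{i-j}v_{i}h_{j}-\sum_{i\in G_{l}}a_{i}v_{i}-\sum_{j\in G_{l}}b_{j}h_{j}. \label{Energy}
\end{equation}
As in \cite{Zuniga}, an enlarged network has the same visible variables as the original one and only a few more hidden variables, so not every site carries a free variable. We therefore include in the data of a network two sets $I,J\subset G_{l}$ of \textit{active sites}, and we freeze $v_{i}=0$ for $i\notin I$ and $h_{j}=0$ for $j\notin J$. The initial networks in \cite{Zuniga} have $I=J=G_{l}$. The frozen sites can be avoided altogether, see Remark \ref{Remark_free}.

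\subsection{Marginal distributions and the KL divergence}

The set of visible states is $V=\{0,1\}^{I}$. The \textit{marginal distribution} of the network is the strictly positive probability distribution on $V$ given by
\[
\bP(\bv)\propto\sum_{\bh\in\{0,1\}^{J}}e^{-E(\bv,\bh)},
\]
where $\propto$ means equality up to a factor independent of $\bv$. For a probability distribution $\bQ$ on $V$, we set
\[
KL(\bQ\mid\bP)=\sum_{\bQ(\bv)>0}\bQ(\bv)\ln\frac{\bQ(\bv)}{\bP(\bv)}.
\]
Since the sum is finite, $KL(\bQ\mid\cdot)$ is continuous at every distribution which is positive on the support of $\bQ$. In particular it is continuous at $\bQ$, where it vanishes.

\section{\label{Section_4}The $p$-adic DBNs approximate every distribution}

In this section $DBN(p,l,\bt)$ is an arbitrary network, with active sites $I$, $J$, energy functional $E$, and marginal distribution $\bP$.

\subsection{The coset construction}

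\begin{lemma}
\label{Lemma_1}Let $A_{r}(\bv)=\sum_{i\in I}w_{i}^{(r)}v_{i}+c_{r}$, $r=1,\ldots,k$, be arbitrary affine functions, and let $p^{n}>k$. Then there is a $DBN(p,l+n,\bt')$, with the same visible variables and with $k$ extra hidden units $\bg=(g_{1},\ldots,g_{k})$, whose energy functional and marginal distribution are
\begin{align}
E'(\bv,\bh,\bg)&=E(\bv,\bh)-\sum_{r=1}^{k}g_{r}A_{r}(\bv),\label{New_energy}\\
\bP'(\bv)&\propto\bP(\bv)\prod_{r=1}^{k}\left(1+e^{A_{r}(\bv)}\right).\label{New_marginal}
\end{align}
\end{lemma}

\begin{proof}
In $G_{l+n}$, we put $v_{i}$ at the site $p^{n}i$, $h_{j}$ at the site $p^{n}j$, and $g_{r}$ at the site $-r$, and we freeze the remaining sites. We set
\[
w'_{p^{n}i}=w_{i},\quad a'_{p^{n}i}=a_{i},\quad b'_{p^{n}i}=b_{i}\qquad(i\in G_{l}),
\]
\[
w'_{p^{n}i+r}=w_{i}^{(r)},\quad b'_{-r}=c_{r}\qquad(i\in I,\ 1\leq r\leq k),
\]
and take the other parameters equal to zero. By (\ref{Cosets}) and $k<p^{n}$, no parameter is assigned twice. Since $p^{n}i-p^{n}j=p^{n}(i-j)$, the weight joining $v_{i}$ to $h_{j}$ is $w_{i-j}$. Since $p^{n}i-(-r)=p^{n}i+r$, the weight joining $v_{i}$ to $g_{r}$ is $w_{i}^{(r)}$. This gives (\ref{New_energy}). Summing $e^{-E'}$ over $\bh$ and over $\bg\in\{0,1\}^{k}$ gives (\ref{New_marginal}).
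\end{proof}

We call this network an \textit{extension of $DBN(p,l,\bt)$ by $n$ layers and $k$ hidden units}. The choice $n=k$ is always allowed, because $p^{k}>k$. In that case one can also add the layers one at a time, each with one hidden unit, and the resulting energy functional is the same.

\subsection{Mixtures and universal approximation}

\begin{lemma}
\label{Lemma_2}Let $\bR$ be a probability distribution on $V$ whose support $S$ has $k$ points, let $0<s\leq1$, and let $p^{n}>k$. Then $(1-s)\bP+s\bR$ is a limit of marginal distributions of extensions of $DBN(p,l,\bt)$ by $n$ layers and $k$ hidden units.
\end{lemma}

\begin{proof}
The Hamming distance $d(\bu,\bv)=\sum_{i\in I}(u_{i}+v_{i}-2u_{i}v_{i})$ is affine in $\bv$. Thus, for $0<t<1$, the formula
\[
e^{A_{\bu}(\bv)}=\frac{s\bR(\bu)}{(1-s+t)\bP(\bu)}\,t^{2d(\bu,\bv)},\qquad\bu\in S,
\]
defines $k$ affine functions. Let $\bP_{t}$ be the marginal distribution of the corresponding extension. We multiply the right-hand side of (\ref{New_marginal}) by the constant $1-s+t$ and separate the factor with $\bu=\bv$, if there is one:
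\begin{equation}
\bP_{t}(\bv)\propto\bigl((1-s+t)\bP(\bv)+s\bR(\bv)\bigr)\prod_{\bu\in S\smallsetminus\{\bv\}}\left(1+e^{A_{\bu}(\bv)}\right). \label{Mixture}
\end{equation}
For $\bu\neq\bv$ we have $d(\bu,\bv)\geq1$, and so $e^{A_{\bu}(\bv)}\leq t\bR(\bu)/\bP(\bu)$. Hence the right-hand side of (\ref{Mixture}) tends to $(1-s)\bP(\bv)+s\bR(\bv)$ as $t\rightarrow0$. Its sum over $\bv$ tends to $1$, so $\bP_{t}(\bv)$ has the same limit.
\end{proof}

\begin{theorem}
\label{Theorem_1}Let $DBN(p,l,\bt)$ be any network, with marginal distribution $\bP$, and let $\bQ$ be any probability distribution on its visible states. Let $k$ be the number of points in the support of $\bQ$.

\noindent(i) If $KL(\bQ\mid\bP)>0$, then some extension by one layer and one hidden unit has a marginal distribution $\bP'$ with $KL(\bQ\mid\bP')<KL(\bQ\mid\bP)$.

\noindent(ii) Let $p^{n}>k$, for instance $n=k$. For every $\epsilon>0$, some extension by $n$ layers and $k$ hidden units has a marginal distribution $\bP'$ with $KL(\bQ\mid\bP')<\epsilon$.
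\end{theorem}

\begin{proof}
(i) Since $\bQ\neq\bP$, there is a state $\bu$ with $\bQ(\bu)>\bP(\bu)$. Let $\bR$ be the point mass at $\bu$. Then
\[
\frac{d}{ds}\bigg|_{s=0}KL\bigl(\bQ\mid(1-s)\bP+s\bR\bigr)=\sum_{\bv}\bQ(\bv)\frac{\bP(\bv)-\bR(\bv)}{\bP(\bv)}=1-\frac{\bQ(\bu)}{\bP(\bu)}<0.
\]
So, for some $s\in(0,1)$, the strictly positive distribution $(1-s)\bP+s\bR$ gives a smaller divergence than $\bP$. The assertion follows from Lemma \ref{Lemma_2}, with one layer and one hidden unit, and the continuity of $KL(\bQ\mid\cdot)$.

(ii) Apply Lemma \ref{Lemma_2} with $\bR=\bQ$ and $s=1$, and use the continuity of $KL(\bQ\mid\cdot)$ at $\bQ$.
\end{proof}

\begin{theorem}
\label{Theorem_2}Let $\bQ$ be a probability distribution on $\{0,1\}^{m}$ whose support has $k$ points, and let $m\leq p^{l_{0}}$. For every $\epsilon>0$, there is a $DBN(p,l_{0}+k,\bt')$ whose marginal distribution $\bP'$ satisfies $KL(\bQ\mid\bP')<\epsilon$. The same holds with $l_{0}+\lceil\log_{p}(k+1)\rceil$ in place of $l_{0}+k$.
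\end{theorem}

\begin{proof}
Apply Theorem \ref{Theorem_1}(ii) to any $DBN(p,l_{0},\bt)$ with $m$ active visible sites.
\end{proof}

The following two complements are not needed for the theorems.

\begin{remark}
\label{Remark_free}The inequalities in both theorems can be achieved with all the sites active, if $\bQ$ is extended by zero to the larger set of visible states. Indeed, release the frozen sites of the network obtained above, and give each of them the bias $-M$. As $M\rightarrow\infty$, the Boltzmann weight of a configuration with a $1$ at a released site tends to zero, while the other weights do not change. So the marginal distribution tends to $\bP'$ extended by zero, and the strict inequalities persist for large $M$.
\end{remark}

\begin{remark}
The construction is quantitative. Take $\bR=\bQ$, $s=1$, and $C=\sum_{\bu}\bQ(\bu)/\bP(\bu)$. The right-hand side of (\ref{Mixture}) is at least $\bQ(\bv)$, and its sum over $\bv$ is at most $(1+t)e^{Ct}$. Therefore $KL(\bQ\mid\bP_{t})\leq(1+C)t$. For the initial network with $\bt=\boldsymbol{0}$ and $m$ visible units, $C=2^{m}$.
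\end{remark}

\section{\label{Section_5}Discussion}

\subsection{The original argument}

For $n=k=1$, formula (\ref{New_energy}) is the energy functional stated in \cite[Lemma 1(iv)]{Zuniga}, up to the sign and scale of the new parameters, and (\ref{New_marginal}) is the marginal distribution computed in the proof of \cite[Lemma 2]{Zuniga}. Thus our theorems concern the same family of distributions as \cite[Theorems 1, 2]{Zuniga}.

The position of the units in the tree is different. In \cite{Zuniga}, $G_{l}$ is identified with $\{0,\ldots,p^{l}-1\}\subset G_{l+1}$, which is not a subgroup, and this leads to the case analysis. There the visible field is repeated with period $p^{l}$, and the new hidden unit is put at a multiple $j_{0}$ of $p^{l}$. With this placement the sum $\sum_{i}w_{i-j}v_{i}$ takes the same value at $j=0$ and at $j=j_{0}$. So, read literally, it does not give the new unit the independent weights that the stated formula requires. Lemma \ref{Lemma_1} realizes that formula exactly, for every prime $p$.

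For the strict improvement, \cite{LeRoux-Bengio} and \cite{Zuniga} expand the divergence, including the partition function, as the new bias tends to $-\infty$. They then determine the sign of the leading term by letting the weights grow. We let the weights grow first. This limit is needed for the universal approximation anyway, and after it only a derivative along a segment remains. Finally, \cite[Theorem 1(ii)]{Zuniga} is deduced by repeating the strict improvement, which by itself does not force the divergences to tend to zero. Our proof of this assertion involves no iteration, and the number of layers does not depend on $\epsilon$.

\subsection{Proofs for standard RBMs}

The proofs in \cite{Montufar-Ay} and \cite{Montufar-Rauh-Ay} proceed by induction on the hidden units, with a limit at each step. They need fewer hidden units than we do, since they treat an edge or a face of the cube at a time. The case $k=1$ of Lemma \ref{Lemma_2}, for standard RBMs, is essentially contained in the proof of \cite[Theorem 4.1]{Montufar-Rauh-Ay}. The proof in \cite{Reinhart} avoids the induction. It encodes the target in a spin system, reproduces the low energy sector of that system by a sum of ``flag'' units, and estimates the error of each of these two steps. In our proof the identity (\ref{Mixture}) does this work, starting from an arbitrary network. These three proofs concern unconstrained weight matrices, and they do not address the strict improvement.

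\subsection{Final comments}

Splitting a convolution kernel along the cosets of a subgroup is familiar in signal processing as the polyphase decomposition, see, e.g., \cite{Vaidyanathan}. In Lemma \ref{Lemma_1} it is essential that the kernel may be chosen freely on each coset. The radial kernels of \cite[Remark 1]{Zuniga} are constant on each coset other than the subgroup itself, so our method does not cover them.

\begin{problem}
Decide whether the networks (\ref{Energy}) remain universal approximators when $w_{i-j}$ is required to depend only on the $p$-adic distance between $i$ and $j$, the level $l$ and the active sites being arbitrary.
\end{problem}

\section{Conclusions}

The approximation theorems for $p$-adic discrete DBNs rest on two facts. A deeper tree contains the old one as a subgroup, and each of the other cosets can hold the weights of an arbitrary new hidden unit. With $k$ new units, the old distribution can be mixed, to any accuracy, with any distribution supported on $k$ points. Since $n$ extra layers provide $p^{n}-1$ free cosets, a number of layers logarithmic in the size of the support of the target is enough.

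\end{document}
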